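# Forged Votes Have a Quadratic Price: Auditing Claimed Data Sizes Throughout Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

FedQV gives each party votes in proportion to the square root of the amount of data it claims, and does not check the claim. We ask how much evidence a false claim must leave during training, when the liar may replay its data, learn from its peers and steer the model. A party that draws $n$ samples per round and claims $n'$ forges $\Delta=\sqrt{n'}-\sqrt n$ votes. Under Gaussian gradient noise, the evidence is quadratic in $\Delta$.

For any finite family of losses and any optimiser, we construct a fine that honest parties rarely pay. It charges every forger $\Delta^2/2$ per unit of its cumulative error in predicting the gradient, up to an explicit factor that tends to one for small parties. No such fine can guarantee a higher rate.

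For Gaussian priors, we give an audit that uses only the peers' reports. Its limiting error is $2\Phi(-\Delta\sqrt R/2)$, where $R$ measures how much later reports revise the forecasts of earlier gradients. No audit of the reports has a smaller limiting error.

## 1 Introduction

In Federated Learning (FL), a party's influence usually depends on how much data it says it has. FedAvg (McMahan et al., 2017) makes influence linear in this number. Chu and Laoutaris (2024) note that the number can be false, and propose FedQV, which borrows the square root of quadratic voting (Lalley and Weyl, 2018). A party with declared size $|\mathcal D_i|$, voice credit $c_i$ and remaining budget $B_i$ receives $\sqrt{\min(|\mathcal D_i|c_i,B_i)}$ votes. Parties with suspicious similarity scores lose part of their budget.

**The problem.** The square root reduces the reward for a false size, but no step of FedQV tests the size. How much can a server charge for forged votes without harming honest parties?

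The difficulty is that training has many rounds. A forger can hold data back, use the same data twice, or pass off what it learnt from the global models as its own. Section 5 gives a case in which every report after the first few, taken alone, has exactly the honest distribution.

**Our approach.** We credit a party with the information that its reports add to what was already public. Summed over the run, this credit is bounded by the credit that its true samples would have earned, however it rearranges them. A forger must therefore fall short of its claim, and we convert the shortfall into a fine or a test.

**Our contributions.** We bound the evidence against a false claim from both sides, over all strategies of the forger. The leading constants agree for small parties. The model assumes no voting rule, yet the bounds depend on the lie through the difference of FedQV's votes, $\Delta=\sqrt{n'}-\sqrt n$.

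**Our findings.**

- Fast convergence limits every audit. The evidence against a simple forger is at most proportional to $\Delta^2$ times the training regret (Theorem 4.1).
- For arbitrary losses and optimisers, the price of forgery is $\Delta^2/2$ per unit of prediction error, up to an explicit factor (Theorem 4.3).
- For Gaussian priors, an explicit audit attains the optimal limiting error without knowing the true loss (Theorem 4.6).
- Suppose the peers draw $n_0$ samples per round, for $T$ rounds in dimension $d$. In our examples, the detection threshold is of order $\sqrt{n_0/(d\log T)}$ votes for a fixed optimum and $\sqrt{n_0/(dT)}$ for a drifting one (Section 5).

## 2 Related Work

### 2.1 Claimed Data Sizes in FL

Portnoy et al. (2020) limit the damage from false sizes by truncating them. FedRA (Yi et al., 2022) filters updates using the fact that larger datasets should give closer updates. Fraboni et al. (2021) analyse free riders, who have no data and disguise the global model as an update. These works control the trained model or study particular attacks. They do not determine how detectable the best attack is.

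Chen et al. (2023) design incentives against fabricated data in one-shot normal mean estimation. Scoring a report by how well it predicts others is the idea of peer prediction (Miller et al., 2005). Our Lemma A.4 rests on the principle that delay does not pay under a logarithmic market scoring rule with conditionally independent signals (Chen et al., 2010).

### 2.2 Sample Amplification and Information Measures

The closest earlier work is sample amplification (Axelrod et al., 2020, 2024). There, $n$ samples are transformed once, and a verifier who knows the distribution tests whether they are $n'$ genuine samples. For a $d$-dimensional Gaussian mean the threshold is $n'-n\asymp n/\sqrt d$, and leaving the sample mean unchanged is exactly minimax.

Our forger acts repeatedly, learns from others and influences the distribution of its next sample. In Theorem 4.6, moreover, the verifier does not know the distribution. We know of no earlier matching bounds for this sequential problem.

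Our tools come from information theory. Algorithm 1 uses the Augustin mean (Augustin, 1978; Nakiboğlu, 2019), and our quadratic law parallels the exponent $(\sqrt C-\sqrt R)^2$ of very noisy channels (Gallager, 1968). Lemma A.3 combines Talagrand's inequality with a shift argument like those of Polyanskiy and Wu (2016) and Feldman et al. (2018). Algorithm 2 uses directed information (Massey, 1990). Lemma A.7 adapts the classical representation of a Gaussian information density (Pinsker, 1964).

## 3 Methodology

### 3.1 Federated Learning Setting

A state $\omega$, drawn from a known prior, determines losses $\mathcal L_1,\dots,\mathcal L_T$ on $\mathbb R^d$, which may all be equal. In round $t$ the server broadcasts a model $w^{t-1}$, computed by any rule from earlier reports.

A gradient averaged over $a$ fresh samples has law $\mathcal N(\nabla\mathcal L_t(w),\Sigma(w)/a)$, where $\Sigma(\cdot)$ is known and positive definite. Put
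$$h_t=\Sigma(w^{t-1})^{-1/2}\nabla\mathcal L_t(w^{t-1}).$$
After multiplication by $\sqrt a\,\Sigma^{-1/2}$, such a gradient is $\sqrt a\,h_t$ plus standard Gaussian noise. We write all reports on this scale.

The audited party claims $n'$ samples per round and reports $Y_t$. Its peers are honest and draw $n_0>0$ samples per round in total. Their pooled report is $U_t=\sqrt{n_0}\,h_t+Z_t'$. The transcript is $H_t=(Y_{\le t},U_{\le t})$. Throughout, variables named $Z$ are independent standard Gaussian vectors.

We condition on any randomness of the server. The peers' deviations from their pooled report are independent noise and count as such randomness, so the aggregation rule may use individual reports.

- An **honest** party sends $Y_t=\sqrt{n'}\,h_t+Z_t$. The resulting law of $(\omega,H_T)$ is $P$.
- A **forger** of size $n<n'$ observes $X_t=\sqrt n\,h_t+Z_t$. Its view $\mathcal G_t$ consists of a private random seed, $X_{\le t}$ and $U_{\le t}$. It sends any function $Y_t$ of $(\mathcal G_{t-1},X_t)$. The resulting law of $(\omega,H_T)$ is $Q$.

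The forger thus sees the peers' past pooled reports, as it effectively does under FedAvg. A party with fewer than $n$ samples is a special case, because the forger can add noise to $X_t$.

**Definition 3.1.** A *fine* is a real function $F$ of $(\omega,H_T)$. It is *fair* if $\mathbb E_Pe^F\le1$. An *audit* is a test that accepts or rejects the party. Its *error* is $P(\text{reject})+\sup_QQ(\text{accept})$, with the supremum over all forgers of size $n$.

Fines may be negative. Under a fair fine, an honest party pays at most $0$ on average and exhausts a budget $B$ with probability at most $e^{-B}$.

### 3.2 A Fine for Forged Votes

In the **finite model**, $\omega$ ranges over a finite set $\Omega$ and the prior $\pi$ has full support. The losses need not be convex, and no constant in our bounds depends on $|\Omega|$. The fine is settled after training, once $\omega$ is known.

> **Algorithm 1: Quadratic fine.** Let $0<n<n'$, $\alpha=\sqrt{n/n'}$ and $\rho_1=\pi$. In round $t$:
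>
> 1. For each $\omega\in\Omega$, let $p_\omega$ be the density of $\mathcal N(\sqrt{n'}\,h_t(\omega),I)$.
> 2. Find the density $r_t$ of Lemma A.2. It satisfies $\sum_\omega\rho_t(\omega)q_{t,\omega}=r_t$, where
> $$q_{t,\omega}=p_\omega^\alpha r_t^{1-\alpha}/z_{t,\omega},\qquad z_{t,\omega}=\int p_\omega^\alpha r_t^{1-\alpha}.$$
> 3. Record $f_t(\omega)=\log\big(q_{t,\omega}(Y_t)/p_\omega(Y_t)\big)$.
> 4. Obtain $\rho_{t+1}$ from $\rho_t$ by Bayes' rule, with likelihood $q_{t,\omega}(Y_t)$ for the party and the true likelihood for $U_t$.
>
> Charge $F=\sum_tf_t(\omega)$ at the true state.

### 3.3 An Audit from Peer Reports Alone

In the **Gaussian model**, $h_t=\omega_t+b_t(H_{t-1})$. The functions $b_t$ are known, and $(\omega_1,\dots,\omega_T)$ is a centred Gaussian process with any known covariance. This covers quadratic losses with a known Hessian, constant $\Sigma$ and an unknown, possibly drifting, optimum.

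Everyone can subtract the known terms from the reports, so we take $b_t=0$. Let $P_a$ be the law of $(Y,U)$ for an honest party of size $a$. Let $k_t^a$ be the conditional density of $U_t$ given $(U_{<t},Y_{\le t})$ under $P_a$. Define
$$S_a(y,u)=\sum_{t=1}^T\log\frac{k_t^a(u_t\mid u_{<t},y_{\le t})}{k_t^0(u_t\mid u_{<t})},\qquad D(a)=\mathbb E_{P_a}S_a .$$
The score $S_a$ measures how much the party's reports improve the forecasts of its peers' reports.

> **Algorithm 2: Peer audit.** Choose a tolerance $0<\Delta\le\sqrt{n'}$ and put $n=(\sqrt{n'}-\Delta)^2$. Accept the claim if and only if
> $$S_{n'}(Y,U)\ge\theta:=\tfrac14\big(\sqrt{D(n)}+\sqrt{D(n')}\big)^2 .$$

The audit needs only Gaussian conditioning and runs in time polynomial in $d$ and $T$.

## 4 Theoretical Analysis

We first show that convergence limits every audit. We then determine the price of a forged vote and the error of the best audit. Proofs are in Appendix A.

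### 4.1 Convergence

**Theorem 4.1.** Suppose the losses are $L$-smooth and bounded below, and $\Sigma(w)\succeq\sigma^2I$. Let
$$\mathrm{Reg}_T=\sum_t\mathbb E_P\big[\mathcal L_t(w^{t-1})-\inf\mathcal L_t\big].$$
Every audit, even one that knows $\omega$, has error at least $1-\Delta\sqrt{L\,\mathrm{Reg}_T/(2\sigma^2)}$.

**Remark 4.2.** The forger in the proof just multiplies its gradients by $\sqrt{n/n'}$. It uses nothing about the server, so masking the votes or budgets does not hinder it. If the excess loss decays as $O(1/t)$, the rate stated for FedQV, then $T$ rounds yield only $O(\Delta^2\log T)$ evidence in relative entropy.

### 4.2 Truthfulness

The forger's *prediction error* after $s$ additional samples is
$$e_t(s)=\mathbb E\operatorname{tr}\operatorname{Cov}\big(h_t\mid\mathcal G_{t-1},\sqrt s\,h_t+Z\big),$$
computed along the run produced by its own strategy. Put $m=\sqrt{nn'}$. Let $\kappa$ bound the operator norms of these covariance matrices almost surely, for all $t$ and all $s\le m$.

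**Theorem 4.3.** In the finite model with $0<n<n'$, the following hold.

1. The fine of Algorithm 1 is fair. Moreover, $P(\max_t\sum_{s\le t}f_s\ge B)\le e^{-B}$ for every $B>0$.
2. Under this fine, every forger pays
$$\mathbb E_QF\ \ge\ \frac{\Delta^2}{2}\sum_te_t(m)\ \ge\ e^{-\kappa m}\,\frac{\Delta^2}{2}\sum_te_t(0).$$
3. Under every fair fine, the forger $Y_t=X_t+\Delta\,\mathbb E[h_t\mid\mathcal G_{t-1}]$ pays
$$\mathbb E_QF\ \le\ \mathrm{KL}(Q\|P)\ =\ \frac{\Delta^2}{2}\sum_te_t(0).$$

**Remark 4.4.** The best guaranteed price per unit of prediction error lies between $e^{-\kappa m}\Delta^2/2$ and $\Delta^2/2$.

If $\|h_t\|\le G$, one can take $\kappa=G^2$. If $h_t=\omega+b_t(H_{t-1})$ and $\omega$ has independent coordinates bounded by $n_0^{-1/2}$, one can take $\kappa=1/n_0$. The factor then tends to one as the party's share vanishes, in every dimension.

In general a forger can change $\sum_te_t(0)$ by steering the model. It cannot do so when the model depends only on the peers, or when $h_t=\omega_t+b_t(H_{t-1})$. In those cases the theorem also determines the total price, up to the same factor.

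**Remark 4.5.** The server need not know $n$. For integer sizes, let $F^{(n)}$ be the fine tuned to $n$. The logarithm of the average of $e^{F^{(n)}}$ over $1\le n<n'$ is fair and is at least $F^{(n)}-\log n'$ for each $n$.

We now drop the assumption that the server learns $\omega$. In the Gaussian model, define the *total revision* $R$ and the parameters $\delta$ and $\eta$ by
$$R=\sum_t\mathbb E\big\|\mathbb E[\omega_t\mid U_{\le T}]-\mathbb E[\omega_t\mid U_{<t}]\big\|^2,\qquad\delta=\Delta\sqrt R,$$
$$\eta=n'\Big(\frac1{n_0}+\max_t\|\operatorname{Cov}(\omega_t\mid U_{<t})\|_{\rm op}\Big).$$
Thus $\eta$ is small when one batch of the party is small compared with the peers' batch and with what is already known. Assume $R>0$, and write $\Phi$ for the standard normal distribution function.

**Theorem 4.6.** In the Gaussian model with $0\le n<n'$, the following hold.

1. Every audit based on the transcript has error at least $2\Phi(-\delta/2)-\delta\sqrt\eta$.
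2. Algorithm 2 rejects an honest party, and accepts any forger, with probability at most
$$\exp\Big(-\frac{\delta^2}{16(1+4\eta)^4}\Big)$$
each.
3. Consider any sequence of models with $\eta\to0$, $n'R\to\infty$ and $\delta\to\delta_0\in(0,\infty)$. The optimal error among transcript-based audits and the error of Algorithm 2 both converge to $2\Phi(-\delta_0/2)$.

**Remark 4.7.** The condition $n'R\to\infty$ says that a party with no data would be caught. No relation between $d$ and $T$ is required.

## 5 Examples

The figures below are computed from the theorems; we report no experiments. Take $\mathcal L_t(w)=\frac12\|w-w_t^*\|^2$, $\Sigma=I$ and $w_1^*\sim\mathcal N(0,I/n_0)$.

**A fixed optimum.** Here $\operatorname{Cov}(\omega_t\mid U_{<t})=I/(tn_0)$. Hence $\eta=2n'/n_0$ and
$$R=\frac d{n_0}\sum_{t=1}^T\Big(\frac1t-\frac1{T+1}\Big)=\frac d{n_0}\sum_{t=1}^T\frac1{t+1}.$$
For $n'\le n_0$, the detection threshold is $\Delta\asymp\sqrt{n_0/(d\log(T+1))}$. A server that broadcasts the posterior mean has $\mathrm{Reg}_T\le R$, so the threshold given by Theorem 4.1 is tight up to a constant.

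Take $n_0=99n$, $d=10^6$ and $T=100$. An overstatement of 10% is detected with both error probabilities below 1.2%. Against an overstatement of 0.2%, every transcript-based audit has error above 0.88.

**Replay.** In the same example, consider a round $t\ge n'/n$ and the report
$$Y_t=\frac{\sqrt{n'/n}}{t}\sum_{s\le t}X_s+\sqrt{1-\frac{n'}{tn}}\;Z .$$
Its joint law with $\omega$ and all the peers' reports is exactly the honest one. A test of this one report therefore has no power, in any dimension. Algorithm 2 succeeds because it gives no new credit for information that the party has already reported.

**A drifting optimum.** Let $w_t^*$ have independent increments $\mathcal N(0,I/(2n_0))$. Then $\operatorname{Cov}(\omega_t\mid U_{<t})=I/n_0$, and observing $U_t$ halves it. Hence $dT/(2n_0)\le R\le dT/n_0$. For $n'\le n_0$ the threshold is $\Delta\asymp\sqrt{n_0/(dT)}$, so a long run certifies sizes even when $d=1$.

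## 6 Conclusion

Quadratic voting imposes a quadratic price by design. In our model a quadratic price for forged votes also arises from the statistics of training, and the coefficient is set by how unpredictable the gradients are.

The results assume Gaussian noise of known covariance, a known prior, a common data distribution and fresh samples in each round. The peers must be honest, and their current reports must be hidden from the forger. Algorithm 1 needs the true state and is not claimed to be efficient. Finally, auditing sizes does not stop a party from dividing genuine data among several identities, a known weakness of concave voting rules (Bennett et al., 2026).

## A Proof of Theoretical Analysis

### A.1 Standard Results

We use Pinsker's inequality, Ville's maximal inequality for nonnegative martingales, and the bound $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. We also use the following two results.

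**(T)** (Talagrand, 1996.) If $p=\mathcal N(x,I)$, then for any law $q$ there is a coupling $A\sim p$, $A'\sim q$ with $\mathbb E\|A-A'\|^2\le2\,\mathrm{KL}(q\|p)$.

**(M)** (Guo et al., 2005; Payaró and Palomar, 2009.) Let $h$ have finite support, and put $C_s=\operatorname{Cov}(h\mid\sqrt s\,h+Z)$. Then
$$\frac{d}{ds}I(h;\sqrt s\,h+Z)=\tfrac12\mathbb E\operatorname{tr}C_s,\qquad\frac d{ds}\mathbb E\operatorname{tr}C_s=-\mathbb E\operatorname{tr}(C_s^2).$$

### A.2 Proof of Theorem 4.1 and Theorem 4.3

#### A.2.1 Lemmas

Put $\tau=1/\alpha-1=\Delta/\sqrt n$. Then $n'/(1+\tau)=m$ and $\tau(m-n)=\Delta^2$.

**Lemma A.1.** If $Y_t=X_t+\Delta g_t$ with $g_t$ a function of $H_{t-1}$, then
$$\mathrm{KL}(Q\|P)=\frac{\Delta^2}2\sum_t\mathbb E_Q\|h_t-g_t\|^2.$$
The same holds with $P$ and $Q$ interchanged.

**Lemma A.2.** A positive density $r_t$ as in step 2 of Algorithm 1 exists and can be chosen as a measurable function of $H_{t-1}$.

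**Lemma A.3.** Let $p$ be the density of $\mathcal N(x,I)$, let $r$ be a positive density, and put $z=\int p^\alpha r^{1-\alpha}$. Then
$$-\frac1\alpha\log z\ \ge\ \tau\,\mathrm{KL}\big(\mathcal N(x,(1+\tau)I)\,\big\|\,r*\mathcal N(0,\tau I)\big).$$

**Lemma A.4.** Fix a forger. Let $k_t^*$ be the true conditional density of $U_t$ given $(\mathcal G_{t-1},X_t)$. Let $\bar k_t$ be any density computed from $(H_{t-1},Y_t)$. Then
$$\Lambda=\prod_t\frac{\bar k_t(U_t)}{k_t^*(U_t)}$$
has mean $1$. In the finite model, let $\rho^*$ be the posterior of $\omega$ given $\mathcal G_T$, and let $\rho$ be any distribution on $\Omega$ computed from $H_T$. Then $\Lambda\,\rho(\omega)/\rho^*(\omega)$ also has mean $1$.

#### A.2.2 Proof of Lemmas

**Proof of Lemma A.1.** Given $(\omega,H_{t-1})$, the pair $(Y_t,U_t)$ is Gaussian with identity covariance under both laws. The means differ by $(\Delta(h_t-g_t),0)$. Apply the chain rule for relative entropy. ∎

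**Proof of Lemma A.2.** Drop the index $t$. By induction $\rho$ has full support, since all likelihoods are positive. For $\beta\in\mathbb R^\Omega$, put
$$A_\beta=\sum_\omega e^{\beta_\omega}p_\omega^\alpha,\qquad\Psi(\beta)=\alpha\log\int A_\beta^{1/\alpha}-\sum_\omega\rho(\omega)\beta_\omega .$$
The function $\Psi$ is finite and unchanged by adding a constant to all coordinates. It satisfies $\Psi(\beta)\ge\max_\omega\beta_\omega-\sum_\omega\rho(\omega)\beta_\omega$, so it is coercive on the hyperplane $\sum_\omega\beta_\omega=0$.

On that hyperplane $\log A_\beta(y)$ is strictly convex for each $y$, so $\Psi$ is strictly convex by Hölder's inequality. Its minimiser $\beta$ is therefore unique, and depends measurably on $\rho$ and the means of the $p_\omega$.

Define the density $r$ by $A_\beta=Cr^\alpha$, with $C$ a constant. Stationarity gives
$$\rho(\omega)=\int r\,\frac{e^{\beta_\omega}p_\omega^\alpha}{A_\beta}=\frac{e^{\beta_\omega}z_\omega}{C}.$$
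Hence $\sum_\omega\rho(\omega)q_\omega=A_\beta r^{1-\alpha}/C=r$. ∎

**Proof of Lemma A.3.** Put $q=p^\alpha r^{1-\alpha}/z$. Pointwise,
$$\log\frac qp+\tau\log\frac qr=-\frac1\alpha\log z.\tag{1}$$
Integrating against $q$ gives $-\frac1\alpha\log z=\mathrm{KL}(q\|p)+\tau\,\mathrm{KL}(q\|r)$.

Take the coupling $A\sim p$, $A'\sim q$ from (T), and let $A''\sim r$. By the chain rule and convexity, the relative entropy of $(A',A+\sqrt\tau Z)$ with respect to $(A'',A''+\sqrt\tau Z)$ is at most
$$\mathrm{KL}(q\|r)+\frac{\mathbb E\|A-A'\|^2}{2\tau}\le\mathrm{KL}(q\|r)+\frac{\mathrm{KL}(q\|p)}\tau .$$
Pass to the second coordinates and multiply by $\tau$. ∎

**Proof of Lemma A.4.** The pair $(H_{t-1},Y_t)$ is a function of $(\mathcal G_{t-1},X_t)$, and $k_t^*>0$. Given $(\mathcal G_{t-1},X_t)$, the earlier factors of $\Lambda$ are fixed and the $t$-th factor has mean $\int\bar k_t=1$. This proves the first claim.

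Given $\mathcal G_T$, the variable $\Lambda$ is fixed and $\rho(\omega)/\rho^*(\omega)$ has mean $\sum_\omega\rho(\omega)=1$. This proves the second. ∎

#### A.2.3 Proof of Theorem 4.1

Let the forger send $Y_t=X_t$. Smoothness gives $\|\nabla\mathcal L_t\|^2\le2L(\mathcal L_t-\inf\mathcal L_t)$. Lemma A.1 with $g_t=0$ then gives $\mathrm{KL}(P\|Q)\le\Delta^2L\,\mathrm{Reg}_T/\sigma^2$. Every audit has error at least $1-\mathrm{TV}(P,Q)$, and Pinsker's inequality completes the proof. ∎

#### A.2.4 Proof of Theorem 4.3

*Part 1.* Under $P$ we have $\mathbb E[e^{f_t}\mid\omega,H_{t-1}]=\int q_{t,\omega}=1$. So $\exp(\sum_{s\le t}f_s)$ is a martingale of mean one, and Ville's inequality applies.

*Part 2.* Fix a forger and put $J_t(s)=I(\omega;\sqrt s\,h_t+Z\mid\mathcal G_{t-1})$. By (1),
$$F=\sum_t\Big(-\frac1\alpha\log z_{t,\omega}\Big)-\tau S',\qquad S'=\sum_t\log\frac{q_{t,\omega}(Y_t)}{r_t(Y_t)}.\tag{2}$$

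We first bound the sum in (2) from below. The density $r_t$ is determined by $\mathcal G_{t-1}$. Mutual information is the smallest average relative entropy from the conditional laws to a common reference law. Since $n'/(1+\tau)=m$, Lemma A.3 gives
$$\mathbb E\Big[-\frac1\alpha\log z_{t,\omega}\Big]\ge\tau J_t(m).\tag{3}$$

We next bound $S'$ from above. Let $\ell_{t,\omega}$ and $k_{t,\omega}$ be the densities of $\mathcal N(\sqrt n\,h_t(\omega),I)$ and $\mathcal N(\sqrt{n_0}\,h_t(\omega),I)$. Let $\ell_t^*$ be the density of $X_t$ given $\mathcal G_{t-1}$, and put
$$S=\sum_t\log\frac{\ell_{t,\omega}(X_t)}{\ell_t^*(X_t)}.$$
This is a sum of information densities, so it is integrable and $\mathbb ES=\sum_tJ_t(n)$.

Let $\bar k_t$ be the algorithm's predictive density for $U_t$ after it has processed $Y_t$. By Lemma A.2, the normaliser for $Y_t$ is $r_t(Y_t)$. Bayes' rule therefore gives
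$$\rho_{T+1}(\omega)=\pi(\omega)e^{S'}\prod_t\frac{k_{t,\omega}(U_t)}{\bar k_t(U_t)},\qquad\rho^*(\omega)=\pi(\omega)e^{S}\prod_t\frac{k_{t,\omega}(U_t)}{k_t^*(U_t)}.$$
Hence $e^{S'-S}=\Lambda\,\rho_{T+1}(\omega)/\rho^*(\omega)$, which has mean one by Lemma A.4. Since $x\le e^x-1$,
$$\mathbb ES'\le\sum_tJ_t(n).\tag{4}$$

Combine (2), (3) and (4), and apply (M) conditionally on $\mathcal G_{t-1}$. As $e_t$ is nonincreasing,
$$\mathbb E_QF\ge\tau\sum_t\big(J_t(m)-J_t(n)\big)=\frac\tau2\sum_t\int_n^me_t(s)\,ds\ge\frac{\Delta^2}2\sum_te_t(m).$$
By (M), also $e_t'(s)\ge-\kappa e_t(s)$ for $s\le m$. Thus $e_t(m)\ge e^{-\kappa m}e_t(0)$.

*Part 3.* Put $g_t=\mathbb E[h_t\mid\mathcal G_{t-1}]$. This forger uses no seed, and $X_s=Y_s-\Delta g_s$. By induction, $g_t$ is a function of $H_{t-1}$. Lemma A.1 gives the value of $\mathrm{KL}(Q\|P)$, and every fair fine satisfies $\mathbb E_QF\le\mathrm{KL}(Q\|P)$. ∎

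### A.3 Proof of Theorem 4.6

#### A.3.1 Lemmas

Put $g_t=\mathbb E[\omega_t\mid U_{<t}]$ and $\varepsilon_t=\omega_t-g_t$. Let $K$ be the covariance of $\varepsilon\in\mathbb R^{dT}$, with blocks $K_{st}$. Let $v=\mathbb E[\varepsilon\mid U_{\le T}]$, so that $R=\mathbb E\|v\|^2$.

The innovations
$$\nu_t=U_t-\sqrt{n_0}\,g_t=\sqrt{n_0}\,\varepsilon_t+Z_t'$$
are independent, have covariances $\Gamma_t=I+n_0K_{tt}$, and generate the same filtration as $U$.

**Lemma A.5.** We have $n'\|K\|_{\rm op}\le4\eta$ and $n'\|K\|_F^2\le2\eta R$.

**Lemma A.6.** We have $D(0)=0$, and for $0\le a\le n'$,
$$\frac{R}{2(1+4\eta)^2}\le\frac{dD}{da}\le\frac R2.$$

**Lemma A.7.** Under $P_a$, the variable $S_a-D(a)$ has the law of $\sum_j\lambda_j\xi_j\zeta_j$. Here the $\xi_j,\zeta_j$ are independent standard normals, $0\le\lambda_j<1$, and $D(a)=-\frac12\sum_j\log(1-\lambda_j^2)$. Consequently $\sum_j\lambda_j^2\le2D(a)$ and
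$$\mathbb E_{P_a}e^{u(S_a-D(a))}\le e^{u^2D(a)}\qquad(|u|\le1).\tag{5}$$

#### A.3.2 Proof of Lemmas

**Proof of Lemma A.5.** Put $c=n_0\eta/n'\ge1$, so that $\Gamma_t\preceq cI$. From $\sqrt{n_0}\,\varepsilon=\nu-Z'$ we get $n_0K\preceq2\operatorname{Cov}(\nu)+2I\preceq4cI$. This is the first claim.

The matrix $\operatorname{Cov}(\varepsilon_s,\nu_t)$ equals $\sqrt{n_0}K_{st}$ for $s\le t$ and vanishes for $s>t$. Projecting $\varepsilon$ on the innovations gives
$$R=n_0\sum_{s\le t}\operatorname{tr}(K_{st}\Gamma_t^{-1}K_{ts})\ge\frac{n_0}{2c}\|K\|_F^2=\frac{n'}{2\eta}\|K\|_F^2.\qquad∎$$

**Proof of Lemma A.6.** Let $A_t=\operatorname{Cov}(\omega_{\le t}\mid U_{<t})$ and $A_t'=\operatorname{Cov}(\omega_{\le t}\mid U_{\le t})$. Then
$$D(a)=\sum_tI(Y_{\le t};U_t\mid U_{<t})=\frac12\sum_t\log\frac{\det(I+aA_t)}{\det(I+aA_t')}.$$
We have $A_t'\preceq A_t=\operatorname{Cov}(\varepsilon_{\le t}\mid U_{<t})$. So the ordered eigenvalues of $A_t$ dominate those of $A_t'$, and all are at most $4\eta/n'$ by Lemma A.5.

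On that range, $x\mapsto x/(1+ax)$ has slope between $(1+4\eta)^{-2}$ and $1$. Hence $dD/da$ lies between these two multiples of $\frac12\sum_t\operatorname{tr}(A_t-A_t')$. For each $s$, summing over $t\ge s$ telescopes, and so
$$\sum_t\operatorname{tr}(A_t-A_t')=\sum_s\operatorname{tr}\big[\operatorname{Cov}(\omega_s\mid U_{<s})-\operatorname{Cov}(\omega_s\mid U_{\le T})\big]=R.\qquad∎$$

**Proof of Lemma A.7.** Let $\mu_t=U_t-\mathbb E[U_t\mid U_{<t},Y_{\le t}]$, with covariance $\Gamma_t'\succeq I$. Put $\bar\nu_t=\Gamma_t^{-1/2}\nu_t$ and $\bar\mu_t=(\Gamma_t')^{-1/2}\mu_t$. The vectors $\bar\nu$ and $\bar\mu$ are jointly Gaussian, and each is standard in $\mathbb R^{dT}$. Writing out the densities gives
$$S_a=D(a)+\tfrac12\big(\|\bar\nu\|^2-\|\bar\mu\|^2\big),\qquad D(a)=\frac12\sum_t\log\frac{\det\Gamma_t}{\det\Gamma_t'}.$$

Since $\mu_t$ is independent of $U_{<t}$, the matrix $\operatorname{Cov}(\bar\nu,\bar\mu)$ is block triangular. Its diagonal blocks are $\Gamma_t^{-1/2}(\Gamma_t')^{1/2}$. Its singular values $c_j\in(0,1]$ therefore have product $e^{-D(a)}$.

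Rotate $\bar\nu$ and $\bar\mu$ into the singular bases. The coordinate pairs $(x_j,y_j)$ become independent, with correlations $c_j$. The variables $x_j+y_j$ and $x_j-y_j$ are independent, with variances $2(1\pm c_j)$. Thus $\frac12(x_j^2-y_j^2)$ has the law of $\lambda_j\xi_j\zeta_j$ with $\lambda_j=\sqrt{1-c_j^2}$.

Finally, $\mathbb Ee^{u\lambda\xi\zeta}=(1-u^2\lambda^2)^{-1/2}$. For $|u|\le1$, convexity gives $-\log(1-u^2\lambda^2)\le-u^2\log(1-\lambda^2)$, which proves (5). ∎

#### A.3.3 Proof of Theorem 4.6

*Part 1.* Let the forger send $Y_t=X_t+\Delta g_t$. The law of $U$ is the same under $P$ and $Q$. Given $U$, we have $\varepsilon\sim\mathcal N(v,W)$ with $0\preceq W\preceq K$. So the conditional law of $Y-\sqrt{n'}g$ is
$$\mathcal N(\sqrt{n'}\,v,\ I+n'W)\ \text{ under }P,\qquad\mathcal N(\sqrt n\,v,\ I+nW)\ \text{ under }Q.$$

Changing only the mean costs total variation at most $2\Phi(\Delta\|v\|/2)-1$. By concavity and $\mathbb E\|v\|\le\sqrt R$, its average is at most $2\Phi(\delta/2)-1$.

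For the covariance, $x-\log(1+x)\le x^2/2$ for $x\ge0$ and Lemma A.5 give
$$\mathrm{KL}\big(\mathcal N(0,I+n'W)\,\|\,\mathcal N(0,I+nW)\big)\le\tfrac14(n'-n)^2\|W\|_F^2\le n'\Delta^2\|K\|_F^2\le2\eta\delta^2 .$$
By Pinsker's inequality this change costs total variation at most $\delta\sqrt\eta$. Hence $1-\mathrm{TV}\ge2\Phi(-\delta/2)-\delta\sqrt\eta$ for the laws of the transcript.

*Part 2.* Write $D=D(n)$, $D'=D(n')$ and $\gamma=\sqrt{D'}-\sqrt D$. Then $\sqrt\theta=\sqrt D+\gamma/2$. Applying Lemma A.6 to $\gamma=(D'-D)/(\sqrt{D'}+\sqrt D)$ gives
$$\frac{\delta}{\sqrt2\,(1+4\eta)^2}\le\gamma\le\frac{(1+4\eta)\,\delta}{\sqrt2}.\tag{6}$$
It suffices to bound both probabilities by $e^{-\gamma^2/8}$. Put $S'=S_{n'}(Y,U)$.

For the honest party, use (5) with $u=-(D'-\theta)/(2D')$. Since $D'-\theta\ge\frac34\gamma\sqrt{D'}$,
$$P(S'<\theta)\le e^{-(D'-\theta)^2/(4D')}\le e^{-9\gamma^2/64}\le e^{-\gamma^2/8}.$$

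For a forger, $(X,U)$ has law $P_n$ whatever the strategy. Put $S=S_n(X,U)$. Lemma A.4 with $\bar k_t=k_t^{n'}$ gives $\mathbb Ee^{S'-S}=1$. For $0<u\le\frac12$, Hölder's inequality and (5) give
$$\mathbb Ee^{uS'}\le\big(\mathbb Ee^{S'-S}\big)^u\big(\mathbb Ee^{uS/(1-u)}\big)^{1-u}\le e^{uD/(1-u)}.$$
Therefore $Q(S'\ge\theta)\le\exp\big(-u\theta+uD/(1-u)\big)$. There are two cases.

- If $\theta\le4D$, take $u=1-\sqrt{D/\theta}$. The exponent is $-\gamma^2/4$.
- If $\theta>4D$, then $\sqrt D<\gamma/2$. Take $u=\frac12$. The exponent is $-\gamma^2/8-\sqrt D(\gamma-\sqrt D)/2\le-\gamma^2/8$.

*Part 3.* Since $\Delta^2/n'=\delta^2/(n'R)\to0$, we have $n/n'\to1$. Lemma A.6 gives $D\sim D'\sim n'R/2\to\infty$. By (6),
$$\frac{D'-\theta}{\sqrt{2D'}}\to\frac{\delta_0}2,\qquad\frac{\theta-D}{\sqrt{2D}}\to\frac{\delta_0}2 .$$

Let $a\in\{n,n'\}$. By Lemma A.7, under $P_a$ the variable $(S_a-D(a))/\sqrt{2D(a)}$ is a sum of independent centred terms with total variance at most $1$. Their third absolute moments sum to $O(D(a)^{-1/2})$. By Lyapunov's theorem, every subsequence has a further subsequence along which this variable converges to a centred normal law of variance at most $1$, possibly degenerate.

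It follows that $\limsup P(S'<\theta)\le\Phi(-\delta_0/2)$. For every forger, Markov's inequality applied to $e^{S'-S}$ gives
$$Q(S'\ge\theta)\le P_n\big(S_n\ge\theta-D^{1/4}\big)+e^{-D^{1/4}}.$$
The right side does not depend on the strategy, and its upper limit is at most $\Phi(-\delta_0/2)$.

The error of Algorithm 2 therefore has upper limit at most $2\Phi(-\delta_0/2)$. Part 1 gives the matching lower limit for every transcript-based audit. ∎
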